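\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Graphical Ordinal Potential Games:\\ A Sharp Threshold for Local Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal potentials, due to Monderer and Shapley, are the standard way to explain why selfish adjustment comes to rest. When the players sit on a graph, one wants the potential to be a sum of local terms. The Hammersley-Clifford Theorem gives such a sum for exact potentials. Ortiz (2015) left the ordinal case open, and proposed that convergence of play should itself force a local potential. This note determines when it does. Convergence alone is not enough: every connected graph carries an ordinal potential game all of whose ordinal potentials need a term involving every player. Convergence that survives observation errors is enough, above a sharp threshold. For every graph and every choice of allowed local terms, the critical error rate \emph{equals} an isoperimetric constant. Every local playing rule that tolerates a higher rate has a potential built from those terms, and at every lower rate some rule has none. For games without ties and with boundedly many actions, on a bounded-degree class of graphs, robust convergence implies an ordinal potential of bounded range if and only if the class is hereditarily hyperfinite.
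\end{abstract}

\section{Introduction}

Potential games~\citep{ms96} owe much of their use to one fact: a potential certifies that better-response play stops. In a graphical game~\citep{kls01}, where each payoff depends on a few neighbors, one would like the certificate to be as local as the game. \citet{bt16} and \citet{ortiz15} showed that an exact potential is always a Gibbs potential, that is, a sum of terms indexed by cliques. Ortiz extended this to transformed potentials, and asked whether every graphical \emph{ordinal} potential game has an ordinal Gibbs potential.

Ortiz also had a larger aim, a converse to the potential method: if a local playing rule converges, then there should be a local potential behind it. His theorem to that effect needs a stronger hypothesis than convergence (see Section~\ref{sec:sbr}). This leaves the question of which kind of convergence, on which graphs, does force a local potential. This note gives three answers.

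\begin{enumerate}
\item \emph{An exact threshold} (Theorem~\ref{thm:threshold}). Suppose that play always stops when players act on wrong information less than an $\varepsilon$ fraction of the time. For every graph $G$ and every family $\HH$ of allowed terms, an isoperimetric constant $h(G,\HH)$ decides whether this forces a potential with terms in $\HH$. It does if $\varepsilon>h(G,\HH)$, and it does not if $\varepsilon<h(G,\HH)$.

\item \emph{Complete failure without robustness} (Theorem~\ref{thm:fail}). On every connected graph, some ordinal potential game requires a term involving all the players. Hence Ortiz's question has a positive answer exactly on disjoint unions of cliques.

\item \emph{An ordinal Hammersley-Clifford Theorem} (Theorem~\ref{thm:class}). Robustly convergent games without ties have ordinal potentials of bounded range on every hereditarily hyperfinite class of bounded-degree graphs. This fails on every other such class, even with a fixed number of actions.
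\end{enumerate}

The comparison with earlier work is easier once the results are stated, so it closes the note.

\section{Preliminaries}

This section fixes notation and recalls the results from graphical models and graph theory used later.

\paragraph{Basic Notation.} The players form the set $V=[n]$. Player $i$ has a finite action set $A_i$. Write $A_S\equiv\times_{i\in S}A_i$ and $A\equiv A_V$, and let $x_S$ be the restriction of $x\in A$ to $S$. For a vector $w$ indexed by $V$, write $w(S)\equiv\sum_{i\in S}w_i$. The field with $p$ elements is $\F_p$.

\paragraph{Graph Terminology and Notation.} In an undirected graph $G=(V,E)$, the set $N(i)$ consists of $i$ and its neighbors, and $N(I)\equiv\bigcup_{i\in I}N(i)$. The \emph{boundary} of $S$ is
\[
\partial S\equiv\{i\in S : N(i)\not\subseteq S\},
\]
and $\out(S)$ is the number of edges with exactly one end in $S$. A graph is a \emph{$\gamma$-expander} if $\out(S)\ge\gamma|S|$ whenever $|S|\le n/2$. A \emph{hypergraph} $\HH$ is here a nonempty family of subsets of $V$ that is closed under taking subsets.

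A bounded-degree class $\GG$ of graphs is \emph{hereditarily hyperfinite} if for every $\delta>0$ there is a $k$ with the following property: every subgraph of every member of $\GG$ can be broken into components of at most $k$ nodes by deleting at most a $\delta$ fraction of its nodes. Examples are bounded-degree trees, bounded-degree planar graphs, and grids of a fixed dimension. The notion is equivalent to Yu's Property~A~\citep{elek21}.

\begin{theorem}[\citealp{rwz}, Theorem 1.6; see also \citealp{elek21}]
\label{thm:rwz}
Let $\GG$ be hereditarily hyperfinite. For every $\delta>0$ there is a $k$ such that every $G\in\GG$ has a random node set $X$ for which all components of $G-X$ have at most $k$ nodes, and $\Pr(i\in X)\le\delta$ for every node $i$.
\end{theorem}

\subsection{Graphical Models}

A function $\Psi:A\to\mathbb{R}$ is \emph{$\HH$-separable} if $\Psi(x)=\sum_{S\in\HH}\phi_S(x_S)$ for some functions $\phi_S$. It has \emph{order $k$} if this holds with $\HH$ the sets of at most $k$ players. It has \emph{range $r$} if this holds with $\HH$ the sets whose members are at pairwise distance at most $r$ in $G$. The functions of range $1$ are the \emph{Gibbs potentials}.

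\begin{theorem}[\citealp{hc71}]
\label{thm:hc}
Let $\pi$ be a positive distribution on $A$. Then $\log\pi$ is a Gibbs potential for $G$ if and only if every conditional $\pi(x_i\mid x_{-i})$ depends only on $x_{N(i)}$.
\end{theorem}

\subsection{Game Theory and Graphical Games}

In a \emph{graphical game} on $G$, the payoff $M_i(x)$ depends only on $x_{N(i)}$. A \emph{move} by $i$ is a pair $(x,x')$ of joint actions that differ exactly in coordinate $i$. It is \emph{improving} if $M_i(x')>M_i(x)$. The game is \emph{tie-free} if every move changes the payoff of the mover. An \emph{ordinal potential} is a function that strictly increases along the improving moves and along no others. By topological sorting, a tie-free game has one if and only if it has no cycle of improving moves.

\section{Robust Playing Rules}

This section defines the kind of convergence that forces a local potential, and the graph parameter against which it is measured.

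\begin{definition}
A \emph{local playing rule} on $G$ is a set of \emph{permitted} moves such that whether a move $(x,x')$ by $i$ is permitted depends only on $x_{N(i)}$ and $x'_i$. A \emph{potential} for the rule is a function that strictly increases along every permitted move.
\end{definition}

Better response, best response, and better response by some minimum margin are all local playing rules in a graphical game. A potential for better response is a generalized ordinal potential in the sense of \citet{ms96}. In a tie-free game it is an ordinal potential.

\begin{definition}
An \emph{error} is a move by a player $i$ that is not permitted, although the same change of action would be permitted for some other actions of the neighbors of $i$. A \emph{run} is a sequence of joint actions in which every step is a permitted move or an error. It is \emph{closed} if it ends where it starts. For $0<\varepsilon\le1$, a rule is \emph{$\varepsilon$-robust} if at least an $\varepsilon$ fraction of the moves of every closed run are errors. A game is $\varepsilon$-robust if its better-response rule is.
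\end{definition}

An error is what a player does when following the rule on stale or corrupted observations. Every finite run decomposes into closed runs and fewer than $|A|$ further moves. So a rule is $\varepsilon$-robust exactly when every infinite run has lower error frequency at least $\varepsilon$. In other words, play must stop whenever errors are rarer than $\varepsilon$.

\begin{definition}
The \emph{isoperimetric constant} $h(G,\HH)$ is the largest $\eta\in[0,1]$ for which some nonzero weight vector $w\ge0$ satisfies
\begin{equation}
\label{eq:iso}
w(\partial S)\ge\eta\,w(S)\qquad\text{for all }S\in\HH .
\end{equation}
\end{definition}

The maximum exists by compactness, since $w$ can be normalized.

\section{Characterizing Robust Playing Rules}

The main theorem identifies the critical error rate. It places no restriction on the graph or the hypergraph.

\begin{theorem}
\label{thm:threshold}
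Let $G$ be a graph, $\HH$ a hypergraph on its nodes, and $0<\varepsilon\le 1$.
\begin{enumerate}
\item[(a)] If $\varepsilon>h(G,\HH)$, then every $\varepsilon$-robust local playing rule on $G$ has an $\HH$-separable potential.
\item[(b)] If $\varepsilon<h(G,\HH)$, then some $\varepsilon$-robust local playing rule on $G$ has no $\HH$-separable potential.
\end{enumerate}
\end{theorem}

The local terms in part (a) come from the following lemma.

\begin{lemma}
\label{lem:local}
Consider an $\varepsilon$-robust local playing rule, and numbers $c_S\ge0$ such that
\begin{equation}
\label{eq:cover}
\sum_S c_S\bigl(\varepsilon\ind{i\in S}-\ind{i\in\partial S}\bigr)\ge\theta\qquad\text{for all }i .
\end{equation}
Then there are functions $\phi_S:A_S\to[0,|A_S|]$ such that $\sum_Sc_S\phi_S(x_S)$ increases by at least $\theta$ along every permitted move.
\end{lemma}

\begin{proof}
Fix $a\in A$. Let the \emph{score} of a run be $\varepsilon$ times its number of moves, minus its number of errors. Define $\phi_S(x_S)$ as the largest score of a run that ends at $(x_S,a_{V\setminus S})$ and in which only players in $S$ move. The empty run is allowed. Closed runs have score at most $0$, so erasing them never lowers the score. Hence the maximum exists and lies in $[0,|A_S|]$.

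Let $(x,x')$ be a permitted move by $i$. If $i\in S$, the step from $(x_S,a_{V\setminus S})$ to $(x'_S,a_{V\setminus S})$ is either permitted or an error. It is permitted if $i\notin\partial S$, because $i$ then sees the same neighbors' actions as in $x$. Appending this step to an optimal run gives
\[
\phi_S(x'_S)-\phi_S(x_S)\ge\varepsilon\ind{i\in S}-\ind{i\in\partial S}.
\]
If $i\notin S$, both sides are zero. Multiply by $c_S$ and sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) For every probability vector $w$ there is an $S\in\HH$ with $\varepsilon w(S)-w(\partial S)>0$. By the minimax theorem, some probability distribution $(c_S)$ on $\HH$ satisfies~\eqref{eq:cover} with $\theta>0$. Apply Lemma~\ref{lem:local}.

(b) In the rule constructed below, the players repeatedly guess a solution to a linear system and check it one equation at a time. The system is overdetermined, so in the long run many checks fail. The players also hold fixed labels. The labels can be arranged to make any one round solvable, and no set in $\HH$ can tell which round that is.

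\emph{Step 1: parameters.} Fix a rational $\eta$ with $\varepsilon<\eta<h(G,\HH)$. The vectors $w\ge0$ satisfying~\eqref{eq:iso} form a nonzero rational polyhedral cone, which therefore contains a nonzero integer vector $w$. Scale $w$ so that every $v_i\equiv(1-\eta)w_i$ is an integer and every positive $w_i$ is at least $4/(\eta-\varepsilon)$. Call $i$ \emph{active} if $w_i>0$. Put $W\equiv w(V)$. Choose an integer $L$ with
\[
L-1\ge\frac{6W+8n}{\eta-\varepsilon},
\]
and then a prime $p>\max\{2^nW,\,2^{LW}\}$.

\emph{Step 2: the linear system.} Consider matrices $B$ over $\F_p$ with $w_i$ rows and $v_i$ columns for each player $i$, in which a row of $i$ may be nonzero only in the columns of players in $N(i)$. We choose $B$ so that
\begin{equation}
\label{eq:indep}
\text{for every $S\in\HH$, the rows of the players in $S\setminus\partial S$ are independent.}
\end{equation}
To see that this is possible, let $I\subseteq S\setminus\partial S$ and $T=N(I)$. Then $T\subseteq S$, so $T\in\HH$, and $I\subseteq T\setminus\partial T$. By~\eqref{eq:iso},
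\[
w(I)\le w(T)-w(\partial T)\le(1-\eta)w(T)=v(N(I)).
\]
By Hall's marriage theorem, the rows of $S\setminus\partial S$ can be matched to distinct columns through allowed positions. The corresponding minor is a nonzero polynomial of degree at most $W$ in the allowed entries. By the Schwartz-Zippel lemma, it vanishes at uniformly random entries with probability at most $W/p$. A union bound over the at most $2^n$ sets $S$ gives~\eqref{eq:indep}.

Introduce unknowns $y_i\in\F_p^{w_i}$ for each $i$, and $s_{t,j}\in\F_p^{v_j}$ for each $j$ and each \emph{round} $t\in\Z_L$. With $s_t\equiv(s_{t,j})_j$, consider the $LW$ scalar equations
\begin{equation}
\label{eq:system}
(Bs_t)_{i,l}-y_{i,l}=b_{t,i,l},\qquad t\in\Z_L,\ i\in V,\ 1\le l\le w_i .
\end{equation}
If a subsystem has more equations than scalar unknowns occurring in it, then a uniformly random $b$ makes it solvable with probability at most $1/p$. There are $2^{LW}<p$ subsystems. So we can fix $b$ such that
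\begin{equation}
\label{eq:generic}
\text{every solvable subsystem has at most as many equations as unknowns.}
\end{equation}

\emph{Step 3: the rule.} An action of player $j$ contains a \emph{label} $z_j=(z_{j,i})_{i\in N(j)}$, where $z_{j,i}\in\F_p^{w_i}$. The labels determine
\[
y_i\equiv\sum_{j\in N(i)}z_{j,i},
\]
so each member of $N(i)$ holds one \emph{share} of $y_i$. An action of an active player $j$ also contains a \emph{state}. This is either an idle state $(t)$ or an open state $(t,s_j,l)$, where $t\in\Z_L$, $s_j\in\F_p^{v_j}$ and $0\le l\le w_j$. No permitted move changes a label. An active player $i$ has three kinds of permitted moves.
\begin{itemize}
\item \emph{Open:} $(t)\to(t,s_i,0)$, for any $s_i$.
\item \emph{Check:} $(t,s_i,l-1)\to(t,s_i,l)$, provided that all active neighbors are open in round $t$, and equation $(t,i,l)$ of~\eqref{eq:system} holds for the vectors $s_j$ and the shares held in $N(i)$.
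\item \emph{Close:} $(t,s_i,w_i)\to(t+1)$.
\end{itemize}
This rule is local. Every error is a check whose proviso fails.

\emph{Step 4: the rule is $\varepsilon$-robust.} Take a run of $L-1$ moves. Suppose that the active player $j$ makes $n_j$ moves and visits $\rho_j$ consecutive rounds. Since $\rho_j\le L$, these rounds are distinct in $\Z_L$. So $j$ holds at most one vector $s_{t,j}$ for each $t$, and checks each equation at most once. Every visited round other than the first and last takes $w_j+2$ moves, so $\rho_j\le n_j/w_j+2$.

The labels do not change during the run. Hence the permitted checks form a solvable subsystem of~\eqref{eq:system}. Its unknowns are among $y$ and those $s_{t,j}$ for which $j$ visits round $t$. By~\eqref{eq:generic}, the number of permitted checks is at most
\[
W+\sum_{j\text{ active}} v_j\rho_j\le(1-\eta)(L-1)+3W .
\]
The number of open and close moves is at most
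\[
2\sum_{j\text{ active}}\rho_j\le\frac{\eta-\varepsilon}{2}(L-1)+4n .
\]
All other moves are errors, so the number of errors is at least
\[
\varepsilon(L-1)+\frac{\eta-\varepsilon}{2}(L-1)-3W-4n\ \ge\ \varepsilon(L-1).
\]
A closed run, repeated $L-1$ times, splits into runs of $L-1$ moves. So at least an $\varepsilon$ fraction of its moves are errors.

\emph{Step 5: there is no $\HH$-separable potential.} Fix $t\in\Z_L$. Choose $s=(s_j)_j$ uniformly at random and put $y=Bs-b_t$. Independently for each $i$, choose the shares $(z_{j,i})_{j\in N(i)}$ uniformly subject to having sum $y_i$. Let $X_t$ be the joint action with these labels and all active players idle in round $t$. Let $Y_t$ have the same labels, with all active players idle in round $t+1$.

From $X_t$, let every active player $j$ open with $s_j$, then let all of them perform their checks, and then let all of them close. Every one of these moves is permitted, and they lead to $Y_t$. Hence every potential $\Psi$ satisfies $\E\Psi(X_t)<\E\Psi(Y_t)$.

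For $S\in\HH$, the labels $z_S$ are uniformly distributed, whatever $t$ is. To see this, group the shares held in $S$ by the vector $y_i$ to which they belong. If $N(i)\not\subseteq S$, then $S$ misses a share of $y_i$. The shares of $y_i$ that it does hold are then uniform, and independent of $s$ and of all the other groups. The remaining groups belong to the players $i\in S\setminus\partial S$. Their sums $y_i$ are jointly uniform by~\eqref{eq:indep}, so these groups are jointly uniform too.

Thus $Y_t$ and $X_{t+1}$ have the same marginal on every $S\in\HH$. An $\HH$-separable potential would satisfy
\[
\E\Psi(X_t)<\E\Psi(Y_t)=\E\Psi(X_{t+1})\qquad\text{for all }t\in\Z_L ,
\]
which is impossible.
\end{proof}

The theorem makes no claim at $\varepsilon=h(G,\HH)$. Away from that value, it turns the size of the necessary terms into a question about the graph.

\begin{corollary}
\label{cor:examples}
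Consider potentials for $\varepsilon$-robust local playing rules.\footnote{Proofs omitted from the main text are in the Appendix.}
\begin{enumerate}
\item On the $n$-cycle, for $2\le k<n$, order $k$ always suffices if $k>2/\varepsilon$, and does not if $k<2/\varepsilon$.
\item On large tori of fixed dimension $d$, the least order that always suffices is $\Theta(\varepsilon^{-d})$.
\item On planar graphs, with no bound on the degree, range $O(1/\varepsilon)$ always suffices.
\item On a $\gamma$-expander of maximum degree $\Delta$, order $\lfloor n/2\rfloor$ does not suffice if $\varepsilon<\gamma/\Delta$.
\end{enumerate}
\end{corollary}

\section{Characterizing Graphical Ordinal Potential Games}

Theorem~\ref{thm:threshold}(a) applies to better response in every graphical game. The rules in part (b), however, use action sets that grow with the graph, and they forbid most moves. Lower bounds for ordinary games need more care, because a payoff function must rank \emph{every} pair of a player's actions. The following device does so without creating unwanted cycles.

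\begin{definition}
Let $G$ have no isolated nodes. In a \emph{clock structure} on $G$, the actions of each player are numbered, and each action has a \emph{label} from a linearly ordered set and a \emph{phase} in $\Z_8$. For each edge, some pairs of actions are declared \emph{aligned}, and the phases in an aligned pair differ by at most $1$ in $\Z_8$.

If the edge $ij$ is aligned at $x$, let $\sigma_{ij}(x)\in\{-1,0,1\}$ be the phase of $x_i$ minus that of $x_j$. Otherwise let $\sigma_{ij}(x)=0$. A move $(x,x')$ by $i$ is \emph{regular} if it keeps the label and all edges at $i$ are aligned both before and after it. Its \emph{advance} is $\sigma_{ij}(x')-\sigma_{ij}(x)$, for any neighbor $j$.
\end{definition}

The advance does not depend on $j$, because it lies in $[-2,2]$ and is congruent modulo $8$ to the change of phase.

\begin{lemma}
\label{lem:clock}
Consider a clock structure with degrees at most $\Delta$ and at most $q$ actions per player. There are a tie-free graphical game, called the \emph{clock game}, and a function $P:A\to\Z$ with the following properties.
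\begin{enumerate}
\item A move that changes the label is improving exactly when it raises the label.
\item A regular move keeps $P$ fixed. It is improving exactly when its advance is positive, or its advance is zero and it raises the number of the action.
\item Every other move changes $P$, and is improving exactly when it raises $P$.
\item No move changes $P$ by more than $D\equiv2^{2\Delta q^2+1}$.
\end{enumerate}
\end{lemma}

The first application shows that, without robustness, the graph imposes no factorization at all.

\begin{theorem}
\label{thm:fail}
Every connected graph with $n\ge2$ nodes and maximum degree $\Delta$ carries a tie-free ordinal potential game, with at most $2^{\Delta+3}$ actions per player, that has no ordinal potential of order $n-1$.
\end{theorem}

\begin{proof}
A game on a spanning tree is also a game on the graph, so assume that the graph is a tree. Player $i$ has a label $z_i\in\{0,1\}$. Phases $0$ and $4$ are idle, and an idle action consists of a label and a phase only. For $t\in\{0,1\}$, the phases $4t+1$, $4t+2$, $4t+3$ are open. An action in one of these phases also contains a bit $s_{i,e}$ for each edge $e$ at $i$, subject to
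\begin{equation}
\label{eq:parity}
\sum_{e\ni i}s_{i,e}\equiv z_i+t\,\ind{i=1}\pmod 2 .
\end{equation}
This gives at most $4+6\cdot2^\Delta\le2^{\Delta+3}$ actions. An edge $e=ij$ is aligned if the phases differ by at most $1$ and, when both are open, $s_{i,e}=s_{j,e}$. Take the clock game.

\emph{The game has an ordinal potential.} Suppose that there is a cycle of improving moves. By Lemma~\ref{lem:clock}, the labels are constant on it. Then $P$ never decreases, so it is constant and all moves are regular. Some move has positive advance, since otherwise the action numbers only increase.

Regular moves do not change which edges are aligned. So if $i$ advances, all its edges are aligned throughout. Each $\sigma_{ij}$ returns to its initial value, so each neighbor $j$ has the same total advance as $i$. By connectivity, all players advance and all edges are always aligned. Since the graph is a tree, we can lift the phases to integers $\tau_i$ with $\tau_i-\tau_j=\sigma_{ij}$ on every edge. Repeat the cycle forever, adding each advance to the mover's $\tau_i$. Every $\tau_i$ is then nondecreasing and unbounded.

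Fix a large integer $u$ and let $J=\{4u+1,4u+2,4u+3\}$. For an edge $e=ij$, the times at which $\tau_i,\tau_j\in J$ form an interval. During it $s_{i,e}=s_{j,e}$, and only one player moves at a time, so this bit has a constant value $s_e$.

Consider the first move that makes $\tau_i\ge4u+2$. Either it lands on $4u+2$, or it goes from $4u+1$ to $4u+3$ while all neighbors are at $4u+2$. In both cases, $i$ and all its neighbors are in $J$ just after the move. Thus~\eqref{eq:parity} gives $\sum_{e\ni i}s_e\equiv z_i+u\,\ind{i=1}$ for every $i$. Summing over $i$ gives $\sum_iz_i\equiv u\pmod2$. This cannot hold for two consecutive values of $u$.

\emph{No ordinal potential has order $n-1$.} Fix $t\in\{0,1\}$, and choose $z$ uniformly subject to $\sum_iz_i\equiv t\pmod 2$. Working inward from the leaves, we find bits $s_e$ such that $s_{i,e}=s_e$ solves~\eqref{eq:parity} at every node. Let $X_t$ and $Y_t$ have the labels $z$, with all phases equal to $4t$ and to $4t+4$, respectively. Starting from $X_t$, sweep through the players four times, each player advancing by one phase and using the bits $s_e$ while open. All these moves are regular and improving, and they lead to $Y_t$.

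Any $n-1$ of the labels are uniform, for either value of $t$. So an ordinal potential $\Psi$ of order $n-1$ would satisfy
\[
\E\Psi(X_0)<\E\Psi(Y_0)=\E\Psi(X_1)<\E\Psi(Y_1)=\E\Psi(X_0).\qedhere
\]
\end{proof}

This settles the question of \citet{ortiz15} for each graph separately.

\begin{corollary}
\label{cor:cliques}
Every graphical ordinal potential game on $G$ has an ordinal Gibbs potential if and only if every component of $G$ is complete.
\end{corollary}

The next theorem identifies the graphs on which robustness restores locality.

\begin{theorem}
\label{thm:class}
For a class $\GG$ of graphs of maximum degree at most $\Delta$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\GG$ is hereditarily hyperfinite.
\item[(ii)] For every $\varepsilon$ there is an $r$ such that every $\varepsilon$-robust local playing rule on a graph in $\GG$ has a potential of range $r$.
\item[(iii)] For all $\varepsilon$ and $q$ there is an $r$ such that every $\varepsilon$-robust tie-free game on a graph in $\GG$, with at most $q$ actions per player, has an ordinal potential of range $r$.
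\end{enumerate}
\end{theorem}

The hard direction needs a linear system over a field whose size does not depend on the graph. Its unknowns belong to edges and its equations belong to nodes. The \emph{support} of a linear combination of equations is the set of nodes that own an equation with a nonzero multiplier. The combination \emph{involves} an edge if some unknown of that edge has a nonzero coefficient in it.

\begin{lemma}
\label{lem:system}
For all positive integers $\Delta$ and $m$ there is a prime $p$ with the following property, for every $k$. Let a graph have degrees $d_i\le\Delta$ and satisfy $m\cdot\out(T)\ge2|T|$ whenever $|T|\le k$. Then there is a linear system with an unknown vector $s_e\in\F_p^{2m}$ for each edge, and with $md_i+1$ equations for each node $i$ in the unknowns of the edges at $i$, such that:
\begin{enumerate}
\item[(A)] a combination whose support is a nonempty connected set $T$ with $|T|\le k$ involves more than $|T|/(4m)$ edges;
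\item[(B)] if the equations of a node set $T$ have a common solution, then $|T|\le2m\cdot\out(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i)$\Rightarrow$(ii). Take $k$ and $X$ from Theorem~\ref{thm:rwz}, with $\delta=\varepsilon/(2+2\Delta)$. Let $c_S$ be the expected number of components $K$ of $G-X$ with $N(K)=S$. A node outside $X$ lies in exactly one of the sets $N(K)$, and not in its boundary. A node in $X$ lies in at most $\Delta$ of them. So the left side of~\eqref{eq:cover} is at least $\varepsilon(1-\delta)-\Delta\delta\ge\varepsilon/2$. Lemma~\ref{lem:local} gives a potential of range $k+1$.

(ii)$\Rightarrow$(iii). Apply (ii) to better response.

(iii)$\Rightarrow$(i). Suppose that (i) fails. We construct games that violate (iii).

\emph{Step 1: a subgraph in which small sets expand.} There is an $\alpha>0$ such that, for every $k$, some $G\in\GG$ has a nonempty subgraph $G'=(V',E')$ in which $\out(T)\ge\alpha|T|$ for all $|T|\le k$. Suppose otherwise. Then for every $\alpha$ there is a $k$ such that every nonempty subgraph has a set $T$ with $|T|\le k$ and $\out(T)<\alpha|T|$. Set $T$ aside, delete its outside neighbors, and repeat on what remains. This deletes at most an $\alpha$ fraction of the nodes and leaves components of size at most $k$, which gives (i).

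Fix this $\alpha$, put $m=\lceil2/\alpha\rceil$, and take $p$ from Lemma~\ref{lem:system}. Given $r$, put
\[
Q=4m\Delta(\Delta+1)^r,\qquad R=r+Q,\qquad k=(\Delta+1)^R .
\]
Take $G$ and $G'$ for this $k$, and the system of Lemma~\ref{lem:system} on $G'$. Note that $G'$ has no isolated nodes. Below, distances refer to $G$, while edges, neighbors and connectivity refer to $G'$.

\emph{Step 2: the game.} Players outside $V'$ have one action. An action of $i\in V'$ consists of a phase and a label $(s_{i,e})_{e\ni i}$, where $s_{i,e}\in\F_p^{2m}$. Order the labels arbitrarily. Two neighboring labels \emph{match} if each satisfies its owner's equations and they agree on the common edge. An edge is aligned if its labels match and its phases differ by at most $1$. Take the clock game. It has at most $q=8p^{2m\Delta}$ actions per player, a number that does not depend on $r$.

\emph{Step 3: the game is robust, uniformly in $r$.} Lowering a label is never improving, whatever the neighbors do. So no run lowers a label, and the labels are constant on a closed run. Fix these labels, and let $U$ be the set of players whose labels match those of all their neighbors. The labels solve the equations of $U$. By (B), $|T|\le2m\cdot\out(T)$ for every $T\subseteq U$.

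Give each node of $U$ one unit of supply and each edge capacity $2m$, and let the nodes of $V'\setminus U$ be sinks. By the max-flow min-cut theorem, there are numbers $g_{ij}=-g_{ji}$ on the edges with $|g_{ij}|\le2m$ and $\sum_jg_{ij}=1$ for all $i\in U$. Define
\[
\Theta(x)=\sum_{ij\in E'}g_{ij}\,\sigma_{ij}(x),\qquad \Phi=\Theta+(4m\Delta+1)P ,
\]
where each edge is counted once and its orientation does not matter.

Only players in $U$ can make regular moves, so a regular move changes $\Theta$ by its advance. For an improving regular move the advance is at least $1$, because distinct actions with the same label have distinct phases. No move changes $\Theta$ by more than $4m\Delta$. By Lemma~\ref{lem:clock}, every improving move of the run therefore raises $\Phi$ by at least $1$. No move lowers $\Phi$ by more than $C=4m\Delta+(4m\Delta+1)D$. Hence the game is $\varepsilon$-robust for $\varepsilon=1/(1+C)$, which does not depend on $r$.

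\emph{Step 4: consistent distributions on labels.} For $i\in V'$, let $T_i$ be the set of nodes of $V'$ within distance $R$ of $i$, so that $|T_i|\le k$. Any combination of the equations of $T_i$ splits into \emph{pieces}, one for each connected component of its support. Different components meet disjoint sets of edges, so the pieces cannot cancel one another. By (A), no nontrivial combination has a zero left side, and so the equations of $T_i$ are solvable. Let $\mu_i$ be the distribution of the labels $s_{j,e}=s_e$ obtained from a uniformly random solution $(s_e)_{e\in E'}$ of those equations.

We claim that if $S\subseteq V'$ has diameter at most $r$, then all the $\mu_i$ with $i\in S$ have the same marginal $\nu_S$ on the labels of $S$. Let $E_S$ be the set of edges meeting $S$, so that $4m|E_S|\le Q$. Under $\mu_i$, the vector $(s_e)_{e\in E_S}$ is uniform on an affine subspace. That subspace is cut out by those combinations of the equations of $T_i$ that involve only edges in $E_S$.

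Each piece of such a combination also involves only edges in $E_S$. By (A), its support has fewer than $Q$ nodes and meets an edge in $E_S$. So its support lies within distance $Q$ of $S$, and hence inside $T_j$ for every $j\in S$. Thus the same combinations cut out the subspace for every $i\in S$, which proves the claim.

\emph{Step 5: no ordinal potential has range $r$.} Start with all phases $0$ and sweep through $V'$ eight times, each player advancing by one phase. This gives a closed sequence of phase vectors $\tau^0,\tau^1,\dots$. Let $i(u)$ be the player who moves at step $u$. If the labels $z$ are drawn from $\mu_{i(u)}$, then the label of $i(u)$ matches those of all its neighbors. So the move from $(z,\tau^u)$ to $(z,\tau^{u+1})$ is regular and improving.

Suppose that $\Psi=\sum_S\phi_S$ is an ordinal potential of range $r$. We may assume that every $S$ lies in $V'$. A term $\phi_S$ can change at step $u$ only if $i(u)\in S$. By Step 4,
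\begin{align*}
0&<\sum_u\E_{z\sim\mu_{i(u)}}\bigl[\Psi(z,\tau^{u+1})-\Psi(z,\tau^u)\bigr]\\
&=\sum_S\E_{z_S\sim\nu_S}\sum_u\bigl[\phi_S(z_S,\tau^{u+1}_S)-\phi_S(z_S,\tau^u_S)\bigr]=0 .
\end{align*}
This is a contradiction. Since $\varepsilon$ and $q$ do not depend on $r$, statement (iii) fails.
\end{proof}

On hyperfinite graphs, the theorem gives an exact converse to the potential method.

\begin{corollary}
\label{cor:converse}
Consider a family of tie-free games, with at most $q$ actions per player, on graphs from a hereditarily hyperfinite class. The games are all $\varepsilon$-robust for some common $\varepsilon>0$ if and only if there are constants $r$ and $C$ such that each has an ordinal potential of range $r$ that every improving move raises by an amount in $[1,C]$. In that case, every sequence of improving moves has length at most $Cn$, and in every closed sequence of arbitrary moves at least a $1/(1+C)$ fraction are not improving.
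\end{corollary}

So on these graphs, tolerance of observation errors implies tolerance of arbitrary mistakes. On expanders, even that stronger property does not give locality.

\begin{proposition}
\label{pro:expander}
For all $\Delta$ and $\gamma>0$ there are $q$ and $c>0$ with the following property. For every $r$, every sufficiently large $\gamma$-expander of maximum degree at most $\Delta$ carries a tie-free game with at most $q$ actions per player and no ordinal potential of range $r$, in which at least a $c$ fraction of every closed sequence of arbitrary moves are not improving.
\end{proposition}

\section{Smooth Best-Response Play and Ordinal Gibbs Potentials}
\label{sec:sbr}

In a \emph{smooth best-response (SBR) procedure}~\citep{ortiz15}, the players revise in the order $1,\dots,n$, round after round. Player $i$ draws an action from
\[
p_i(x_i\mid x_{-i})\propto\exp f_i(M_i(x),x_{-i}),
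\]
where $f_i$ is strictly increasing in its first argument. The procedure has \emph{radius $r$} if each $p_i$ depends only on the players within distance $r$ of $i$.

Theorem~3 of \citet{ortiz15} deduces an ordinal Gibbs potential from a radius-$1$ SBR procedure whose empirical play converges to the same limit from every start. That hypothesis always holds, because the transition matrix between rounds is strictly positive. It holds for logit play in matching pennies, for example, which has no ordinal potential. The proof given there uses something stronger, namely that the $p_i$ are the conditionals of a single positive distribution. Call such a procedure \emph{compatible}. With this hypothesis his argument is valid, and it gives one direction of the following statement.

\begin{proposition}
\label{pro:sbr}
For $r\ge1$, a tie-free graphical game has a compatible SBR procedure of radius $r$ if and only if it has an ordinal potential of range $r$.
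\end{proposition}

Ortiz's second open question is whether his characterization by playing procedures extends to graphical ordinal potential games. With compatibility in place of convergence, the results above answer it. It does not extend in general: by Theorem~\ref{thm:fail}, a game on a path with at most $32$ actions per player can require radius $n-1$. For robust tie-free games with boundedly many actions, Theorem~\ref{thm:class} shows that it extends, with bounded radius, exactly on the hereditarily hyperfinite classes.

\paragraph{Closing Remarks on Related Work.} The closest earlier results are the clique decompositions of \citet{bt16} and \citet{ortiz15}, and their refinement to hypergraphs by \citet{acf}. All three rely on payoff differences determining the differences of the potential. An ordinal potential is constrained only through signs, so those arguments do not apply to it. \citet{kcj20} study how sparsely the improving moves of a function can be represented, starting from a function that is already a sum of local terms.

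The preferences in a tie-free graphical game form a CP-net, possibly with cycles. \citet{bdk04} prove that every acyclic CP-net has a value function that is a sum of terms over parent families; see also \citet{bd08}, which considers cyclic networks as well. The first of these papers asks whether every consistent cyclic network has some compact additive value function, and which properties of the graph allow one. Theorem~\ref{thm:fail} rules out every proper additive decomposition, already on paths. Theorems~\ref{thm:threshold} and~\ref{thm:class} answer the second question for robust networks. \citet{hrt26} relate the geometry of a network to a different issue, the efficiency of local coordination.

Several tools used here are borrowed. Defining a potential by longest paths is classical. Averaging over decompositions into small pieces follows \citet{baker94}, in the fractional form developed by \citet{dvorak16} and \citet{rwz}. The labels in Theorem~\ref{thm:threshold}(b) use ordinary additive secret sharing. The phases act as a synchronizer~\citep{awerbuch85}, and the parity system~\eqref{eq:parity} is that of \citet{tseitin68}. Random linear systems that are locally consistent but far from solvable come from proof complexity and integrality gaps~\citep{grigoriev01,schoenebeck08}. To my knowledge, the new contributions are the equality between the critical error rate and the isoperimetric constant, and the resulting characterizations for ordinal potential games.

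One question remains open. Theorem~\ref{thm:class} concerns observation errors. I do not know whether its implication (iii)$\Rightarrow$(i) still holds if (iii) is restricted to games that tolerate arbitrary mistakes. Proposition~\ref{pro:expander} supplies the required counterexamples only for classes containing expanders.

\appendix

\section{Appendix: Missing Proofs}

\subsection{Proof of Corollary~\ref{cor:examples}}

In each case we estimate $h=h(G,\HH)$ and apply Theorem~\ref{thm:threshold}.

On the cycle, a proper subset $S$ has $|\partial S|\ge\min\{|S|,2\}$, so uniform weights give $h\ge2/k$. Summing~\eqref{eq:iso} over the $n$ arcs of $k$ nodes gives $2w(V)\ge\eta k\,w(V)$, so $h\le2/k$.

On the torus, let $k\le n/2$. Uniform weights and the standard isoperimetric inequality $|\partial S|\ge c_d|S|^{1-1/d}$ give $h\ge c_dk^{-1/d}$. Summing~\eqref{eq:iso} over all translates of a cube of side $\lfloor k^{1/d}\rfloor$ gives $h\le 2d/\lfloor k^{1/d}\rfloor$.

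Every planar graph has a random partition into sets of diameter at most $r$ in $G$ such that each $N(i)$ is split with probability at most $C/r$, where $C$ is an absolute constant~\citep{kpr93,aggnt19}. Summing~\eqref{eq:iso} over the parts and taking expectations gives $h\le C/r$.

On an expander, $|\partial S|\ge\out(S)/\Delta\ge\gamma|S|/\Delta$ for $|S|\le n/2$. Uniform weights give $h\ge\gamma/\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}

Call an edge, together with a non-aligned pair of actions on it, a \emph{defect}. At most $\Delta q^2$ defects meet any node. So we can greedily give each defect an exponent in $\{1,\dots,2\Delta q^2\}$ such that distinct defects meeting a common node have distinct exponents. Let $P(x)$ be the sum of $2^{\text{exponent}}$ over the defects present at $x$. Let $P_i(x)$ be the part of this sum coming from the edges at $i$. Then $0\le P_i<D$, and a move by $i$ changes $P$ and $P_i$ by the same amount. This gives property~4.

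A move by $i$ changes the pair of actions on every edge at $i$. So the terms of $P_i$ before and after the move are all distinct powers of two. Hence $P_i$ is unchanged exactly when both sums are empty, that is, when all edges at $i$ are aligned before and after.

Fix a neighbor $j(i)$ of each $i$. Given the actions of its neighbors, let $i$ rank its own actions lexicographically by
\[
\bigl(\text{label},\ P_i,\ \sigma_{i\,j(i)},\ \text{number of the action}\bigr),
\]
and let its payoff be the rank. This game is graphical and tie-free, and it has properties 1--3. \qed

\subsection{Proof of Corollary~\ref{cor:cliques}}

Suppose that a component $K$ is not complete. Play the game of Theorem~\ref{thm:fail} on $K$, and give all other players one action. No clique contains $K$, so this game has no ordinal Gibbs potential.

Suppose that all components are complete, and let $\Phi$ be an ordinal potential. Fix $a\in A$. Since the payoffs in a component $K$ depend only on $x_K$, the function $\sum_K\Phi(x_K,a_{V\setminus K})$ is an ordinal Gibbs potential. \qed

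\subsection{Proof of Lemma~\ref{lem:system}}

Choose all coefficients and right sides independently and uniformly from $\F_p$. Let $a_T$ be the number of equations of $T$, and $u_T$ the number of scalar unknowns on edges meeting $T$. If $T$ spans $f$ edges, then $a_T=2mf+m\cdot\out(T)+|T|$ and $u_T=2mf+2m\cdot\out(T)$. Therefore
\[
u_T-a_T=m\cdot\out(T)-|T| .
\]

Let $T$ be nonempty and connected. If $|T|\le k$, then $u_T-a_T\ge|T|$. For fixed multipliers with support $T$, the $u_T$ coefficients of the resulting combination are independent and uniform. At most $\Delta|T|$ edges meet $T$, and $|T|/(4m)$ edges carry $|T|/2$ unknowns. So the combination involves at most $|T|/(4m)$ edges with probability at most $2^{\Delta|T|}p^{-u_T+|T|/2}$. There are at most $p^{a_T}$ choices of multipliers. Hence (A) fails at $T$ with probability at most $(2^\Delta p^{-1/2})^{|T|}$.

If $|T|>2m\cdot\out(T)$, then $a_T-u_T>|T|/2$. Since the right sides are uniform, the equations of $T$ are then solvable with probability at most $p^{-|T|/2}$.

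Let $F_T$ be the event that (A) or (B) fails at $T$. We have shown that
\[
\Pr(F_T)\le(2^{\Delta+1}p^{-1/2})^{|T|}.
\]
The event $F_T$ is determined by the equations of $T$, so it is independent of the family of events $F_{T'}$ with $T'\cap T=\emptyset$. By the general Lov\'asz Local Lemma~\citep{as}, all the $F_T$ can be avoided if there are numbers $\xi_T\in[0,1)$ with
\[
\Pr(F_T)\le\xi_T\prod_{T'\cap T\ne\emptyset}(1-\xi_{T'}) .
\]
Take $\xi_T=(2\Delta)^{-2|T|}$. A node lies in at most $\Delta^{2l}$ connected sets of size $l$, since each is traced by a walk around a spanning tree. So $\sum_{T\ni i}\xi_T\le\sum_{l\ge1}4^{-l}=1/3$ for every $i$, and the product is at least $(2/3)^{|T|}$. The condition therefore holds for any prime $p$ with $2^{\Delta+1}p^{-1/2}\le\frac23(2\Delta)^{-2}$.

Finally, (B) for a disconnected set follows by summing over its components. \qed

\subsection{Proof of Corollary~\ref{cor:converse}}

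Suppose that the games are $\varepsilon$-robust. In the proof of (i)$\Rightarrow$(ii) in Theorem~\ref{thm:class}, every set used has at most $k(\Delta+1)$ nodes, and $\sum_{S\ni i}c_S\le1+\Delta$ for every $i$. By Lemma~\ref{lem:local}, an improving move raises the potential by at least $\varepsilon/2$ and at most $(1+\Delta)q^{k(\Delta+1)}$. Multiply the potential by $2/\varepsilon$.

Conversely, suppose that such a potential exists. Every move that is not improving reverses an improving one, so it lowers the potential by at most $C$. In a closed sequence, the improving moves thus number at most $C$ times the others. This gives the last claim, and with it robustness. Any two joint actions are at most $n$ moves apart, so the potential varies by at most $Cn$. This bounds the length of a sequence of improving moves. \qed

\subsection{Proof of Proposition~\ref{pro:expander}}

Use the game from the proof of Theorem~\ref{thm:class}, with $\alpha=\gamma$, $G'=G$ and $n\ge2k$. It has no ordinal potential of range $r$. Call a move \emph{exceptional} unless it is both regular and improving.

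Let $P'$ be $P$ plus $D+1$ times the sum of the ranks of the labels. By Lemma~\ref{lem:clock}, regular moves keep $P'$ fixed, and exceptional improving moves raise it by at least $1$. No move lowers it by more than $(D+1)q$. So in a closed sequence, the exceptional moves number at most $1+(D+1)q$ times the moves that are not improving. It remains to show that a fixed fraction of the moves are exceptional.

At any joint action, the set $U$ from Step 3 of that proof satisfies $|U|\le2m\cdot\out(U)\le2m\Delta|V\setminus U|$. Hence $|V\setminus U|\ge\delta n$, where $\delta=1/(1+2m\Delta)$. Put $\kappa=\delta/(2\Delta+2)$, and consider a sequence of moves of which at most $\kappa n$ are exceptional. Let $a_i$ be the total advance of the regular improving moves of $i$.

Only exceptional moves change $U$, and each affects at most $\Delta+1$ players. So at least $\delta n/2$ players stay outside $U$ throughout, and they have $a_i=0$. Each set $T_l=\{i:a_i>l\}$, for $l=0,1,\dots$, therefore has $\out(T_l)\ge\gamma\delta|T_l|/2$.

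Following $\sigma_{ij}$ along the sequence shows that $|a_i-a_j|$ is at most $2$ plus twice the number of exceptional moves by $i$ or $j$. Hence
\[
\frac{\gamma\delta}{2}\sum_ia_i\le\sum_l\out(T_l)=\sum_{ij\in E}|a_i-a_j|\le\Delta n+2\Delta\kappa n\le2\Delta n .
\]
Every regular improving move has advance at least $1$. So the sequence has at most $Kn$ moves, where $K=\kappa+4\Delta/(\gamma\delta)$.

Consequently, in every sequence of $\lfloor Kn\rfloor+1$ moves, at least a $\kappa/(K+1)$ fraction are exceptional. By repetition, the same holds for every closed sequence. All constants depend only on $\Delta$ and $\gamma$. \qed

\subsection{Proof of Proposition~\ref{pro:sbr}}

Let $G^r$ join the nodes at distance at most $r$ in $G$. Suppose that a procedure of radius $r$ consists of the conditionals of a positive distribution $\pi$. By Theorem~\ref{thm:hc} applied to $G^r$, the function $\log\pi$ has range $r$. It is an ordinal potential because each $f_i$ is strictly increasing.

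Conversely, let $\Psi$ be an ordinal potential of range $r$, and let the $p_i$ be the conditionals of $\pi\propto e^\Psi$. They have radius $r$. For fixed $x_{-i}$, the functions $\log p_i(\cdot\mid x_{-i})$ and $M_i(\cdot,x_{-i})$ order $A_i$ in the same way. So the first is a strictly increasing function of the second, and we take $f_i(\cdot,x_{-i})$ to be that function. \qed

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2019)]{aggnt19}
I.~Abraham, C.~Gavoille, A.~Gupta, O.~Neiman, and K.~Talwar. Cops, robbers, and threatening skeletons: Padded decomposition for minor-free graphs. \emph{SIAM Journal on Computing}, 48(3), 2019.

\bibitem[Alon and Spencer(2016)]{as}
N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.

\bibitem[Arditti et~al.(2020)]{acf}
L.~Arditti, G.~Como, and F.~Fagnani. Separable games. arXiv:2003.13128, 2020.

\bibitem[Awerbuch(1985)]{awerbuch85}
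B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32(4), 1985.

\bibitem[Babichenko and Tamuz(2016)]{bt16}
Y.~Babichenko and O.~Tamuz. Graphical potential games. \emph{Journal of Economic Theory}, 163, 2016. arXiv:1405.1481.

\bibitem[Baker(1994)]{baker94}
B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM}, 41(1), 1994.

\bibitem[Brafman and Domshlak(2008)]{bd08}
R.~Brafman and C.~Domshlak. Graphically structured value-function compilation. \emph{Artificial Intelligence}, 172, 2008.

\bibitem[Brafman et~al.(2004)]{bdk04}
R.~Brafman, C.~Domshlak, and T.~Kogan. Compact value-function representations for qualitative preferences. In \emph{UAI}, 2004. arXiv:1207.4126.

\bibitem[Dvo\v{r}\'ak(2016)]{dvorak16}
Z.~Dvo\v{r}\'ak. Sublinear separators, fragility and subexponential expansion. \emph{European Journal of Combinatorics}, 52, 2016.

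\bibitem[Elek(2021)]{elek21}
G.~Elek. Uniform local amenability implies Property A. \emph{Proceedings of the AMS}, 149, 2021. arXiv:1912.00806.

\bibitem[Grigoriev(2001)]{grigoriev01}
D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoretical Computer Science}, 259, 2001.

\bibitem[Hammersley and Clifford(1971)]{hc71}
J.~Hammersley and P.~Clifford. Markov fields on finite graphs and lattices. Manuscript, 1971.

\bibitem[Hutchcroft et~al.(2026)]{hrt26}
T.~Hutchcroft, O.~Rospuskova, and O.~Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

\bibitem[Kaznatcheev et~al.(2020)]{kcj20}
A.~Kaznatcheev, D.~Cohen, and P.~Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. \emph{Journal of Artificial Intelligence Research}, 69, 2020. arXiv:1907.01218.

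\bibitem[Kearns et~al.(2001)]{kls01}
M.~Kearns, M.~Littman, and S.~Singh. Graphical models for game theory. In \emph{UAI}, 2001.

\bibitem[Klein et~al.(1993)]{kpr93}
P.~Klein, S.~Plotkin, and S.~Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{STOC}, 1993.

\bibitem[Monderer and Shapley(1996)]{ms96}
D.~Monderer and L.~Shapley. Potential games. \emph{Games and Economic Behavior}, 14, 1996.

\bibitem[Ortiz(2015)]{ortiz15}
L.~E. Ortiz. Graphical potential games. arXiv:1505.01539, 2015.

\bibitem[Romero et~al.(2021)]{rwz}
M.~Romero, M.~Wrochna, and S.~\v{Z}ivn\'y. Treewidth-pliability and PTAS for Max-CSPs. In \emph{SODA}, 2021. Numbering as in arXiv:1911.03204, version of October 2020.

\bibitem[Schoenebeck(2008)]{schoenebeck08}
G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem[Tseitin(1968)]{tseitin68}
G.~Tseitin. On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.

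\end{thebibliography}

\end{document}
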